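\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{example}[thm]{Example}
\newdefinition{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bK}{\mathbb{K}}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\begin{frontmatter}
\title{On the interlacing of odd and even eigenvalues of Jordan-Kronecker products: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kalantarova and Tun\c{c}el proved that the odd eigenvalues of $A\otimes B+B\otimes A$ interlace the even ones when $A$ and $B$ are both real symmetric, or both real skew-symmetric, and one of them has rank at most two. We give one proof, a few lines long, which covers both cases and also complex Hermitian pairs. If the low-rank matrix is diagonalized over $\bC$ with its nonzero eigenvalues placed \emph{first and last}, then the odd block is a principal submatrix of the even block. We also give short proofs of their two companion results: interlacing holds for all real symmetric pairs of order three, and it can fail in every order $n\geq4$ once both ranks are at least three.
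\end{abstract}
\end{frontmatter}

\section{Introduction}
A Hermitian matrix that commutes with a unitary involution splits into two blocks, and it is natural to ask how their spectra are related. This note concerns that question for the matrix $A\otimes B+B\otimes A$ and the involution that exchanges the two tensor factors.

We write $\bS^n$ and $\bK^n$ for the real symmetric and real skew-symmetric matrices of order $n\geq2$, $\|\cdot\|_F$ for the Frobenius norm, and $e_1,\dots,e_n$ for the standard unit vectors. The \emph{commutation matrix} $T$ is defined by $T(x\otimes y)=y\otimes x$ for $x,y\in\bC^n$. A vector $u$ is \emph{symmetric} if $Tu=u$ and \emph{skew-symmetric} if $Tu=-u$. These vectors form orthogonal subspaces of dimensions $s:=n(n+1)/2$ and $t:=n(n-1)/2$, respectively.

\begin{definition}[Jordan-Kronecker product]
Let $A,B$ be both Hermitian of order $n$, or both in $\bK^n$. Their \emph{Jordan-Kronecker product} is the Hermitian matrix
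\[
C:=A\otimes B+B\otimes A .
\]
Since $CT=TC$, both subspaces above are invariant under $C$. The eigenvalues $\lambda_1\geq\dots\geq\lambda_s$ of $C$ on the symmetric vectors are called \emph{even}, and its eigenvalues $\beta_1\geq\dots\geq\beta_t$ on the skew-symmetric vectors are called \emph{odd}.
\end{definition}

Both subspaces have real orthonormal bases. So, for real $A$ and $B$, these eigenvalues are the same whether we work over $\R$ or over $\bC$.

The proof of the main theorem uses only the spectral theorem and \emph{Cauchy's interlacing theorem} \cite{HJ}: if a Hermitian matrix has eigenvalues $\mu_1\geq\dots\geq\mu_p$ and a principal submatrix of it has eigenvalues $\nu_1\geq\dots\geq\nu_q$, then $\mu_r\geq\nu_r\geq\mu_{r+p-q}$ for $1\leq r\leq q$.

In Section~2, we recall the earlier work, compare it with ours, and write down the entries of $C$. Section~2.1 proves the main theorem and then treats order three. Section~2.2 shows that the rank bound is sharp, with one verification placed in the appendix. Section~3 concludes.

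\section{Main Results}
Tun\c{c}el and Wolkowicz \cite{TW} described the splitting into even and odd spectra for $A,B\in\bS^n$ and conjectured interlacing relations between them. Kalantarova and Tun\c{c}el \cite{KT} refuted these conjectures in general and found conditions under which interlacing does hold. Related questions about the extreme singular vectors of Lyapunov operators are studied in \cite{BN,CT,KV}. We use the terminology of \cite{KT}.

\begin{definition}
The pair $A,B$ has the
\begin{itemize}
\item \textbf{interlacing property} if $\lambda_r\geq\beta_r\geq\lambda_{r+n}$ for every $r\in\{1,\dots,t\}$;
\item \textbf{weak interlacing property} if $\lambda_1\geq\beta_1$ and $\beta_t\geq\lambda_s$.
\end{itemize}
\end{definition}

The main theorem of \cite{KT} states that the interlacing property holds for pairs in $\bS^n$, and for pairs in $\bK^n$, when one matrix has rank at most two. In the symmetric case, its proof places the nonzero eigenvalues of $B$ in the first two positions. It then expands two quadratic forms along a spectral decomposition of $A$ and matches them term by term, after changing the signs of $n-1$ coordinates. The skew-symmetric case is treated separately, and for its proof the reader is sent to the thesis \cite{K}. (Our comparisons and statement numbers refer to the arXiv version of \cite{KT}.)

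From \cite{KT} we keep the idea of finding the odd block inside the even block and applying Cauchy's theorem. We make two changes. First, we place the nonzero eigenvalues of $B$ at the two ends of the diagonal. This removes the sign changes, the decomposition of $A$ and the comparison of quadratic forms. Second, we diagonalize over $\bC$, which removes the need for a skew-symmetric argument. The resulting correspondence between skew-symmetric and symmetric vectors is a discrete form of Girardeau's map from fermions to impenetrable bosons on a line \cite{G}. Table~\ref{tab} lists our three results, whose proofs are independent of one another.

\begin{table}[ht]
\centering\small
\begin{tabular}{l||l|l|l}
\hline
Hypothesis & Interlacing & In \cite{KT} & Here\\
\hline\hline
$\bS^n$ or $\bK^n$, one rank $\leq2$ & holds & Thm.~4 & Thm.~\ref{thm:main}\\
Hermitian, one rank $\leq2$ & holds & --- & Thm.~\ref{thm:main}\\
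$\bS^3$ & holds & Prop.~6 & Prop.~\ref{prop:three}\\
$\bS^n$, $n\geq4$, both ranks $\geq3$ & can fail & Prop.~12 & Prop.~\ref{prop:fail}\\
\hline
\end{tabular}
\caption{The results and their counterparts in \cite{KT}}
\label{tab}
\end{table}

Let $v_1,\dots,v_n$ be any orthonormal basis of $\bC^n$. Put $a_{ij}:=v_i^*Av_j$, $b_{ij}:=v_i^*Bv_j$ and
\[
f_{ij}^{\pm}:=\tfrac1{\sqrt2}\,(v_i\otimes v_j\pm v_j\otimes v_i),\qquad i<j .
\]
The $f^-_{ij}$ form an orthonormal basis of the skew-symmetric vectors. The $f^+_{ij}$, together with the $n$ vectors $v_i\otimes v_i$, form an orthonormal basis of the symmetric vectors. Let $M^-$ (the \emph{odd block}) and $M^+$ (the \emph{even block}) be the matrices of the two restrictions of $C$ in these bases. Since
$(v_i\otimes v_j)^*C(v_k\otimes v_l)=a_{ik}b_{jl}+a_{jl}b_{ik}$,
we have, for $i<j$ and $k<l$,
\begin{equation}
\label{eq:entries}
M^{\pm}_{ij,kl}=a_{ik}b_{jl}+a_{jl}b_{ik}\pm\left(a_{il}b_{jk}+a_{jk}b_{il}\right).
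\end{equation}

\subsection{Cases where interlacing holds}

\begin{thm}
\label{thm:main}
Let $A,B$ be both Hermitian of order $n$ (for instance, both in $\bS^n$), or both in $\bK^n$. If $\min\{\rank(A),\rank(B)\}\leq2$, then the pair $A,B$ has the interlacing property.
\end{thm}

\begin{proof}
Exchanging $A$ and $B$ does not change $C$, so assume $\rank(B)\leq2$. In either case $B$ is normal. Hence it has an orthonormal eigenbasis $v_1,\dots,v_n$ in $\bC^n$, which we order so that $Bv_p=0$ for $1<p<n$. Then
\[
b_{pq}=0\qquad\text{unless } p=q=1 \text{ or } p=q=n .
\]
Let $i<j$ and $k<l$. As $j>1$ and $k<n$, we have $b_{jk}=0$. As $i<n$ and $l>1$, we have $b_{il}=0$. So \eqref{eq:entries} gives $M^-_{ij,kl}=M^+_{ij,kl}$. That is, $M^-$ is obtained from the Hermitian matrix $M^+$ by deleting the $n$ rows and columns indexed by the vectors $v_i\otimes v_i$. By Cauchy's interlacing theorem, $\lambda_r\geq\beta_r\geq\lambda_{r+n}$ for $1\leq r\leq t$.
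\end{proof}

Theorem~\ref{thm:main} covers every pair of order two, and also every pair in $\bK^3$, since such matrices are singular. Among real pairs with $n\leq3$, this leaves $\bS^3$. The argument given for that case in \cite[Proposition~6]{KT} matches Rayleigh quotients one vector at a time, which yields the weak interlacing property. The following proof works with subspaces and gives all six inequalities.

We use the Courant--Fischer theorem \cite{HJ} in this form: if the Rayleigh quotient of a real symmetric matrix is at least $c$ on a subspace of dimension $r$, then its $r$th largest eigenvalue is at least $c$. The choice of basis and of test matrices below is familiar from curvature operators in dimension three; see Fluck and Li \cite{FL}. Indeed, $M^-$ is the Kulkarni--Nomizu product of $A$ and $B$.

\begin{proposition}
\label{prop:three}
Every pair $A,B\in\bS^3$ has the interlacing property.
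\end{proposition}

\begin{proof}
The linear map $(x\otimes y-y\otimes x)/\sqrt2\mapsto x\times y$ is an isometry from the real skew-symmetric vectors onto $\R^3$. Let $v_3,v_2,v_1$ be the images of real orthonormal eigenvectors for $\beta_1,\beta_2,\beta_3$. Up to sign, those eigenvectors are $f^-_{12},f^-_{13},f^-_{23}$, so $M^-=\Diag(\beta_1,\beta_2,\beta_3)$. We write $A$ and $B$ in the basis $v_1,v_2,v_3$ and consider
\[
U=[u_{ij}]:=\begin{bmatrix}x&y_1&y_2\\ y_1&-x&y_3\\ y_2&y_3&0\end{bmatrix}\in\bS^3,
\qquad u:=\sum_{i,j}u_{ij}\,v_i\otimes v_j .
\]
Then $u^\top u=2(x^2+y_1^2+y_2^2+y_3^2)$ and $u^\top Cu=2\trace(AUBU)$.

Define $M^-_{ij,kl}$ for all indices by \eqref{eq:entries}. It changes sign when $i,j$ are exchanged, and when $k,l$ are exchanged. We evaluate $\sum_{i,j,k,l}M^-_{ij,kl}u_{ik}u_{jl}$ once from \eqref{eq:entries} and once using that $M^-$ is diagonal, and obtain
\[
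2\trace(AU)\trace(BU)-2\trace(AUBU)=2\sum_{i<j}M^-_{ij,ij}\left(u_{ii}u_{jj}-u_{ij}^2\right).
\]
Therefore
\[
u^\top Cu=2\trace(AU)\trace(BU)+2\left(\beta_1(x^2+y_1^2)+\beta_2y_2^2+\beta_3y_3^2\right).
\]
Fix $r\in\{1,2,3\}$. The conditions $\trace(BU)=0$ and $y_k=0$ for $k>r$ leave a space of symmetric vectors $u$ of dimension at least $r$, on which $u^\top Cu\geq\beta_r\,u^\top u$. Hence $\lambda_r\geq\beta_r$. Applying this to the pair $-A,B$, with $4-r$ in place of $r$, gives $\beta_r\geq\lambda_{r+3}$.
\end{proof}

\subsection{Cases where interlacing fails}
The first counterexample with two matrices of rank three is \cite[Example~11]{KT}, which is examined there through a Schur complement of a $9$-by-$9$ matrix. We instead start from a pair with $\rank(B)=2$ and $\lambda_1=\beta_1$, and break the tie by a perturbation of rank one. We use a standard fact \cite{HJ}: if $H,E$ are real symmetric and the largest eigenvalue of $H$ is simple, with unit eigenvector $u$, then the largest eigenvalue of $H+\varepsilon E$ is $u^\top(H+\varepsilon E)u+O(\varepsilon^2)$ as $\varepsilon\to0$.

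\begin{example}
\label{ex}
Let $\ell(x):=x_1-x_2-x_3+x_4$, and let $A_0\in\bS^4$ be the matrix of the quadratic form
\[
\alpha(x):=\ell(x)^2+3(x_2+x_4)^2-6x_3^2 .
\]
Let $h:=e_2+e_3$ and $B_\varepsilon:=\Diag(1,0,0,-1)-\varepsilon hh^\top$. For all small $\varepsilon>0$, both matrices have rank three and the pair $A_0,B_\varepsilon$ satisfies $\beta_1>\lambda_1>0$.
\end{example}

\begin{proof}
The quadratic form of each matrix is a combination, with nonzero coefficients, of the squares of three independent linear forms. This gives the ranks. For nonzero $X=[x_{ij}]$ in $\bS^4$ or $\bK^4$, the Rayleigh quotient of $C$ at $\sum_{i,j}x_{ij}\,e_i\otimes e_j$ is
\[
\rho_\varepsilon(X)=\frac{2\trace(X^\top A_0XB_\varepsilon)}{\|X\|_F^2}
=\frac{2\left(\alpha(Xe_1)-\alpha(Xe_4)-\varepsilon\,\alpha(Xh)\right)}{\|X\|_F^2}.
\]
Take
\[
U_0:=\begin{bmatrix}0&1&0&1\\1&0&0&0\\0&0&0&1\\1&0&1&0\end{bmatrix},\qquad
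W_0:=\begin{bmatrix}0&-1&0&-1\\1&0&0&0\\0&0&0&-1\\1&0&1&0\end{bmatrix}.
\]
Both satisfy $\|X\|_F^2=6$, $\alpha(Xe_1)=12$ and $\alpha(Xe_4)=-6$. However, $\alpha(U_0h)=\alpha(e_1+e_4)=7$, while $\alpha(W_0h)=\alpha(e_4-e_1)=3$. At $\varepsilon=0$, the largest eigenvalue of the even block is simple, with eigenvector given by $U_0$ (see the appendix). Consequently,
\[
\lambda_1=\rho_\varepsilon(U_0)+O(\varepsilon^2)=6-\tfrac73\varepsilon+O(\varepsilon^2),
\qquad
\beta_1\geq\rho_\varepsilon(W_0)=6-\varepsilon ,
\]
and the claim follows.
\end{proof}

\begin{proposition}
\label{prop:fail}
Let $n\geq4$ and $k,m\in\{3,\dots,n\}$. Some pair $A,B\in\bS^n$ with $\rank(A)=k$ and $\rank(B)=m$ does not have the weak interlacing property.
\end{proposition}

\begin{proof}
Border the matrices of Example~\ref{ex} with zero rows and columns up to order $n$. This adds only zeros to the even and odd spectra, so $\beta_1>\lambda_1$ still holds. In spectral decompositions of the two matrices, replace $k-3$ and $m-3$ of the zero eigenvalues, respectively, by $\delta>0$. The ranks become $k$ and $m$. By continuity, $\beta_1>\lambda_1$ for small $\delta$.
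\end{proof}

\section{Conclusion}
On their common indices, the even and odd blocks of a Jordan-Kronecker product differ only in the sign of $a_{il}b_{jk}+a_{jk}b_{il}$. For diagonal $B$, this term involves only the interior entries $b_{22},\dots,b_{n-1,n-1}$. The two ends of the diagonal are unconstrained, and this accounts for the rank bound of two in the theorem of Kalantarova and Tun\c{c}el, for symmetric, skew-symmetric and Hermitian pairs alike. For symmetric pairs with $n\geq4$, a third nonzero eigenvalue can already destroy weak interlacing.

\appendix
\section{}
\begin{proposition}
In Example~\ref{ex}, every nonzero $U\in\bS^4$ satisfies $\rho_0(U)\leq6$, with equality exactly when $U$ is a multiple of $U_0$.
\end{proposition}

\begin{proof}
Let $x:=Ue_1$ and $y:=Ue_4$, so that $x_4=y_1$, and let $Z$ be the central $2$-by-$2$ block of $U$. Then
\[
\|U\|_F^2=x_1^2+y_4^2+2\left(x_2^2+x_3^2+x_4^2+y_2^2+y_3^2\right)+\|Z\|_F^2 .
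\]
With $S:=3x_1^2+3(x_4-x_2)^2+12x_3^2$, it follows that
\begin{align*}
3\|U\|_F^2-\alpha(x)+\alpha(y)
={}&\left(S-\ell(x)^2\right)+\ell(y)^2+3(y_2+y_4)^2\\
&+6y_2^2+3y_4^2+3\|Z\|_F^2 .
\end{align*}
Since $\ell(x)=x_1+(x_4-x_2)-x_3$, the Cauchy--Schwarz inequality gives
$\ell(x)^2\leq\left(\frac13+\frac13+\frac1{12}\right)S=\frac34S$.
Thus the displayed expression is nonnegative, which means $\rho_0(U)\leq6$. It vanishes exactly when $Z=0$, $x_1=x_3=y_2=y_4=0$, $x_2=x_4$ and $y_1=y_3$, that is, when $U=x_4U_0$.
\end{proof}

\end{document}
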